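\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,lmodern,url}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pp}{\mathbf p}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bfi}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\BRS}{\texttt{BRS}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Brownian Reservoir Search]{Brownian Reservoir Search: Exact
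Zero-Coordinatewise Stationarity Over Sparse Symmetric Sets With
Polynomial Smoothed Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 90C30; Secondary 90C27, 90C60, 68Q25}
\keywords{Cardinality-constrained optimization, zero-coordinatewise
stationarity, smoothed analysis, local search, global complexity}

\begin{abstract}
We consider the minimization of a smooth function over the $s$-sparse
points of a symmetric convex set. Zero-coordinatewise (ZCW) stationarity is
a strong optimality condition for this problem, but the general guarantees
for reaching it are asymptotic or count all supports. We introduce Brownian
Reservoir Search (\BRS), which approaches the given instance along a
Brownian path of nearby instances while storing two competing feasible
points. It always returns an exact ZCW point. When the objective carries a
Gaussian linear perturbation of inverse polynomial size, the expected number
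of restricted subproblems it solves is polynomial. This holds for convex
objectives on every compact nonnegative type-1 or type-2 symmetric convex
set, and for nonconvex objectives on $\ell_p$-balls with $p\ge2$. The ZCW
test may be replaced by any improvement heuristic. In particular,
swap-optimal subsets in the fixed-design Gaussian linear model are
computable in expected polynomial time. The analysis also shows that every
combinatorial local search problem with a linear objective and polynomially
bounded integer features can be solved exactly in expected polynomial time
under Gaussian noise. This includes local Max-Cut on arbitrary graphs and
pure Nash equilibria of congestion games.
\end{abstract}

\maketitle

\section{Introduction}

Cardinality constraints are used in statistics, signal processing, and
finance whenever a solution may involve only a few variables. Global
optimization under such a constraint is NP-hard, so practical methods look
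for a point that cannot be improved by exchanging indices and reoptimizing.
One exchange is cheap, but it may gain arbitrarily little, and there are
exponentially many supports. Thus even this local goal comes with no useful
general bound on the work. This paper shows that a small amount of noise in
the data is enough to reach it exactly with polynomial expected work.

\subsection{Problem Formulation}

Let $1\le s<n$. We study the \textbf{cardinality-constrained optimization
problem} (CCOP)
\begin{equation}\label{eq:prob}
\min_{x\in\Omega}\ f_c(x):=f(x)+\ip{c}{Ax},
\qquad
\Omega:=\{x\in C:\|x\|_0\le s\}.
\end{equation}
Here $f:\R^n\to\R$ has a Lipschitz gradient, $A\in\R^{d\times n}$, and $C$
is closed, convex, and symmetric as defined in Subsection~\ref{sec:sym}.
Norms without a subscript are Euclidean or spectral.

\bfi{Noise model.}
As in smoothed analysis \cite{ST}, the data $f,A,C,s$ are arbitrary and
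$c\sim N(0,\sigma^2I_d)$ is drawn afterwards. The algorithm receives $f_c$
and is not told $f$ or $c$ separately. We treat two regimes:
\begin{enumerate}
\item[(I)] $f$ is convex, $C$ is any symmetric set, and $A=I_n$;
\item[(II)] $f$ may be nonconvex, $C=\{x:\|x\|_p\le\rho\}$ with
$2\le p\le\infty$, and $A$ is injective on $2s$-sparse vectors.
\end{enumerate}
In regime (II) we allow $d<n$. For least squares, $-c$ is then the noise in
the response.

\bfi{Restricted subproblems.}
For $T\subseteq[n]:=\{1,\dots,n\}$ with $|T|=s$, let
$\Omega_T:=\{x\in C:\supp(x)\subseteq T\}$. Minimizing the objective over
the convex set $\Omega_T$ is a restricted subproblem. Zero-coordinatewise
(ZCW) stationarity is defined through such subproblems, and we use them as
the unit of work.

\subsection{Related Works}

Two lines of research are relevant: optimality conditions for CCOP, and the
smoothed analysis of discrete algorithms.

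\subsubsection{Stationarity-Based Methods}

Beck and Eldar \cite{BE} introduced coordinatewise conditions for sparse
problems. Beck and Hallak \cite{BH} extended them to symmetric sets and
defined ZCW points and the stronger full coordinatewise points. Their search
methods terminate because no support can recur, which gives the bound
$\binom ns$. Hazimeh and Mazumder \cite{HM} use related swap conditions in
regression.

Our starting point is the {\tt RZCW-PSS} method of Kimiaei, Shabani, and
Breu\ss\ \cite{KSB}, which stores the results of ZCW tests in a reservoir of
feasible points. They prove almost-sure ZCW stationarity of full-support
accumulation points and a local rate after the support has settled, and they
point out the lack of global complexity bounds. Their safeguard limits
support changes by requiring a fixed decrease from each, so it passes over
violations below that threshold.

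Polynomial guarantees are known under additional structure, such as a
Gaussian design with a strong planted signal \cite{GZ}, or when the output
may have many more than $s$ nonzero components \cite{AS,VYG}.

\subsubsection{Smoothed Analysis}

For linear objectives, approximate local optima can be computed in
polynomial time \cite{OPS}, while exact ones are often PLS-complete
\cite{JPY,SY,FPT}. In global binary optimization, noise bridges the
corresponding gap: it separates the best solution from the second best, and
pseudopolynomial algorithms become smoothed polynomial \cite{BV,RT}. That
separation says nothing about the particular approximate local optimum that
a search has selected.

Work on local search has therefore concentrated on the lengths of improving
paths. For single flips in Max-Cut, these are polynomial on complete graphs
\cite{ABPW} and at most quasipolynomial on general graphs \cite{ER,CGVYZ}.
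With three flips they can reach $2^{\Omega(\sqrt n)}$ \cite{MS}. For
congestion games, polynomial smoothed bounds are known for restricted
classes \cite{GGM} and for approximate equilibria \cite{Gia}. In sparse
regression, the Lasso path has polynomial smoothed length \cite{LS}.

\subsection{Our Contribution}

We propose Brownian Reservoir Search (\BRS), which has four components.

\bfi{(i) Brownian Homotopy.}
The search is run on a Brownian path of objectives that reaches the given
one at a random time. The given objective then behaves like a typical point
of the path. Continuation through random instances is known from polynomial
equation solving \cite{BP,BC}. Here the independence of the increments is
essential.

\bfi{(ii) Two-Point Reservoir.}
When an improving point is found, both the old and the new point are stored.
The next Brownian increment separates their values, so keeping the better
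one yields a substantial expected gain, however small the original
improvement was. The reservoir is borrowed from \cite{KSB}, and the gain is a
discrete form of the local time in Tanaka's formula.

\bfi{(iii) Adaptive Testing.}
Tests are made more often when the two stored points are nearly tied. This
makes the cost nearly linear in the inverse failure probability, which leads
to a polynomial bound in expectation.

\bfi{(iv) Screening at Degenerate Points.}
The gain in (ii) is small when the two points are close, and this can happen
when an active component is nearly zero. In regime (I), symmetry forces such
a point to be almost globally optimal. We then recover a global minimizer by
enumeration over a few nearly tied indices, in the spirit of safe screening
\cite{AG} and knapsack core algorithms \cite{BVcore}.

\bfi{Global Complexity.}
In both regimes, \BRS\ returns an exact ZCW point after solving polynomially
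many restricted subproblems in expectation (Theorem~\ref{thm:main} and
Corollary~\ref{cor:zcw}). It needs no strong convexity, no signal model, and
no extra nonzero components. More generally, given any deterministic
heuristic, it finds a point which that heuristic cannot improve.

\bfi{Consequences for Local Search.}
Components (i)--(iii) do not use sparsity. They give an expected polynomial
algorithm, under Gaussian noise, for every local search problem with a
linear objective and polynomially bounded integer features
(Corollary~\ref{cor:pls}). To our knowledge, the literature contains no such
algorithm for ZCW points or for equilibria of general congestion games. These
results concern the complexity of the problems. They do not bound the running
time of plain local search.

\section{Preliminaries}

We recall the notions from \cite{BH} that are needed below.

\subsection{Symmetric Sets and Sparse Projections}\label{sec:sym}

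We call $C$ symmetric if it is invariant under coordinate permutations and
is either contained in $\R^n_+$ (nonnegative type-1) or invariant under sign
changes of coordinates (type-2). For $t\in\R$, put $\pp(t)=t$ in the first
case and $\pp(t)=|t|$ in the second.

Let $r\in\R^n$. To \emph{place a magnitude $t\ge0$ at $i$ along $r$} means to
set the $i$th component to $t$, except that it is set to $-t$ if $C$ is
type-2 and $r_i<0$. This component contributes $t\,\pp(r_i)$ to the inner
product with $r$. On the other hand, $r_iy_i\le|y_i|\,\pp(r_i)$ for every
$y\in C$.

\begin{lem}[Transfer into a support]\label{lem:transfer}
Let $|T|=s$, $y\in\Omega$, and $r\in\R^n$. There is $y'\in\Omega_T$ with
$\|y'\|=\|y\|$ and
\[
\ip r{y'-y}\ge\sum_{j\notin T}|y_j|
\Big(\min_{i\in T}\pp(r_i)-\pp(r_j)\Big).
\]
\end{lem}

\begin{proof}
Since $\|y\|_0\le s$, there is an injection $j\mapsto i(j)$ from
$\supp(y)\setminus T$ to $T\setminus\supp(y)$. For each such $j$, delete
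$y_j$ and place $|y_j|$ at $i(j)$ along $r$. The resulting point lies in
$\Omega_T$ by symmetry, and each move increases the inner product by at least
$|y_j|(\pp(r_{i(j)})-\pp(r_j))$.
\end{proof}

Taking $r=v$ recovers the projection rule of \cite{BH}: if $T$ indexes $s$
largest values of $\pp(v_i)$, then $\proj_{\Omega_T}(v)$ is a point of
$\Omega$ nearest to $v$.

\subsection{ZCW Points and Improvement Rules}\label{sec:zcw}

Let $z$ have a support $S$ of size $s$ and minimize $f_c$ on $\Omega_S$.
Write $g=\nabla f_c(z)$. Among the indices of $S$ with smallest $|z_i|$, let
$q$ minimize $\pp(-g_q)$, and let $j\notin S$ maximize $\pp(-g_j)$. Then $z$
is a ZCW point if
\begin{equation}\label{eq:zcw}
f_c(z)\le\min_{y\in\Omega_T}f_c(y)
\end{equation}
for $T=(S\setminus\{q\})\cup\{j\}$. We call $z$ \emph{$w$-swap optimal} if
\eqref{eq:zcw} holds for all $T$ with $|T|=s$ and $|T\setminus S|\le w$. For
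$w=1$ this is full coordinatewise optimality. The definitions in \cite{BH}
also cover smaller supports. We need only the fact that every global
minimizer satisfies them, and we count global minimizers as $w$-swap optimal.

An \emph{improvement rule} is any measurable map
$\cH:\Omega\times\R^d\to\Omega$. The ZCW rule returns a minimizer of the
subproblem in \eqref{eq:zcw}, with ties between indices broken in a fixed
order. The $w$-swap rule returns the best minimizer among at most $n^{2w}$
subproblems. Both return $z$ if $\|z\|_0<s$. A finite run of {\tt RZCW-PSS}
with a fixed random seed is another example.

\section{Our \BRS\ Method}

We first describe the random walk for a general objective that is affine in
the noise, and then apply it to \eqref{eq:prob}.

\subsection{A Reservoir Walk Along a Brownian Path}\label{sec:walk}

Let $\mathcal X$ be a set of solutions with a fixed element $x^0$, and let
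\begin{equation}\label{eq:F}
F(x;c)=u(x)+\ip c{\phi(x)},\qquad |u(x)|\le U,\qquad\|\phi(x)\|\le D,
\end{equation}
where $\phi:\mathcal X\to\R^d$. All maps are assumed measurable.

\bfi{Probes and stable points.}
Fix $0<\eta\le2D$. A \emph{probe} is a map
$\Pi:\mathcal X\times\R^d\to\mathcal X$ such that $y=\Pi(x;c)$ either equals
$x$ or satisfies
\begin{equation}\label{eq:probe}
F(y;c)\le F(x;c),\qquad\|\phi(y)-\phi(x)\|\ge\eta.
\end{equation}
We call $x$ \emph{stable at $c$} if $\Pi(x;c)=x$.

\bfi{Reservoir and margin.}
The reservoir $\cR$ is a singleton or a pair $\{x,y\}$ with
$\|\phi(x)-\phi(y)\|\ge\eta$. Given a length scale $h>0$, the margin of a pair
is
\[
m(\cR;c):=\frac{|F(x;c)-F(y;c)|}{h\,\|\phi(x)-\phi(y)\|}.
\]
A singleton has margin $\infty$.

\bfi{Parameters.}
For a failure probability $\delta\in(0,1/2]$, set
\begin{equation}\label{eq:par}
\Gamma:=\sqrt d\,\ln\frac{8d}\delta,\qquad
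h:=\frac\sigma{2\Gamma^2},\qquad
M:=\frac{220\,\Gamma^3\,(U/\sigma+D)}\eta.
\end{equation}
The function $\varepsilon\mapsto\varepsilon\ln(1+2/\varepsilon)$ increases
from $0$ and exceeds $0.8$ at $1/2$. Since $M\ge1$, we can define
$\varepsilon\in(0,1/2)$, $\Lambda>1$, and $N_{\max}$ by
\begin{equation}\label{eq:eps}
\Lambda:=\ln\Big(1+\frac2\varepsilon\Big),\quad
\varepsilon\Lambda=\frac\delta{32M},\quad
N_{\max}:=\Big\lceil\frac{2\Lambda M}\varepsilon\Big\rceil
\Big\lceil\log_2\frac8\delta\Big\rceil.
\end{equation}

\begin{algorithm}[ht]
\caption{Reservoir walk with failure probability $\delta$}\label{alg:walk}
\begin{algorithmic}
\State [\textbf{W0}] Independently draw an exponential time $\tau$ of mean
$2$, a standard Brownian motion $W$ in $\R^d$, and exponential variables
$E_0,E_1,\dots$ of mean $1$. Set $c(t):=c+h(W(t)-W(\tau))$, $t_0:=0$, and
$\cR^0:=\{x^0\}$.
\For{$k=0,1,\dots,N_{\max}-1$}
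\State [\textbf{W1}] Set $a_k:=\min\{1,m(\cR^k;c(t_k))\}$ and
$\theta_k:=\varepsilon(a_k+\varepsilon)$.
\State [\textbf{W2}] Set
$t_{k+1}:=\min\{\tau,\ t_k+2\theta_kE_k/(1-\theta_k)\}$.
\State [\textbf{W3}] Let $x$ minimize $F(\cdot\,;c(t_{k+1}))$ on $\cR^k$, and
let $y:=\Pi(x;c(t_{k+1}))$.
\State [\textbf{W4}] Set $\cR^{k+1}:=\{x,y\}$ if $y\ne x$, and
$\cR^{k+1}:=\cR^k$ otherwise.
\State [\textbf{W5}] If $t_{k+1}=\tau$, stop: return $x$ if $y=x$, and fail
otherwise.
\EndFor
\State Fail.
\end{algorithmic}
\end{algorithm}

Because $c(\tau)=c$, any point returned by Algorithm~\ref{alg:walk} is stable
at the given instance. The algorithm evaluates $F$ and $\Pi$ only at shifts
of that instance, so it never needs $u$ and $c$ separately. The path is
required only at the times $t_k$. It is sampled as a Brownian bridge once
$\tau$ and $W(\tau)$ are drawn. As is usual in smoothed analysis, we assume
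exact real arithmetic and sampling.

\subsection{The \BRS\ Algorithm}\label{sec:alg}

Let $L$ be a Lipschitz constant of $\nabla f$, and let $\cH$ be an
improvement rule. The tolerances $\alpha,\beta>0$ are fixed in
\eqref{eq:tol} below.

\bfi{The sparse probe.}
Given $x\in\Omega$ and $c$, let $v:=x-\nabla f_c(x)/L$. Let $T$ index $s$
largest values of $\pp(v_i)$, and compute
\begin{equation}\label{eq:cand}
x^+:=\proj_{\Omega_T}(v),\qquad
z\in\argmin_{\Omega_T}f_c,\qquad
\hat z:=\cH(z;c).
\end{equation}
The passage from $x$ to $z$ is a step of hard thresholding pursuit
\cite{Fou}. The probe returns the first of $x^+,z,\hat z$ whose value is at
most $f_c(x)$ and whose distance from $x$ exceeds $\alpha$. If there is none,
it returns $x$.

\bfi{Regular and degenerate points.}
A stable point $x$ is \emph{regular} if $|x_i^+|>2\alpha$ for all $i\in T$,
and \emph{degenerate} otherwise. Put $\lambda:=\min_{i\in T}\pp(v_i)$ and
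\begin{equation}\label{eq:J}
J:=\begin{cases}
\{j\notin T:\pp(v_j)\ge\lambda-6\beta\}&\text{in regime (I)},\\
[n]\setminus T&\text{in regime (II)}.
\end{cases}
\end{equation}

\begin{algorithm}[ht]
\caption{\BRS\ -- Brownian Reservoir Search}\label{alg:brs}
\begin{algorithmic}
\For{$\ell=1,\dots,n$}
\State [\textbf{S1}] Run Algorithm~\ref{alg:walk} with the sparse probe and
$\delta=2^{-\ell}$.
\State [\textbf{S2a}] If it returns a regular point, output $z$ and stop.
\State [\textbf{S2b}] If it returns a degenerate point, solve the restricted
subproblems
\State \qquad on all $s$-element subsets of $T\cup J$, output the best
point, and stop.
\EndFor
\State [\textbf{S3}] Solve all restricted subproblems and output the best
point.
\end{algorithmic}
\end{algorithm}

In Steps \textbf{S2a} and \textbf{S2b}, the quantities $z,T,J$ come from the
last probe, which is made on the given instance.

\section{Termination and Complexity}

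There are two main results. Theorem~\ref{thm:walk} bounds the cost of
finding a stable point for an arbitrary probe. Theorem~\ref{thm:main} turns
this into an exact guarantee for \eqref{eq:prob}.

The argument proceeds in three stages. We first study a forward version of
the walk, whose increments are independent of the past, by means of a
potential function (Lemmas~\ref{lem:step} and~\ref{lem:pot}). A change of
measure then carries the estimates over to Algorithm~\ref{alg:walk}. Finally,
Lemma~\ref{lem:stable} describes stable points of the sparse probe, and
Propositions~\ref{prop:I} and~\ref{prop:II} bound the cost of degenerate ones.

\subsection{Analysis of the Reservoir Walk}

Throughout this subsection we use the general setting of
Subsection~\ref{sec:walk}.

\subsubsection{Probabilistic Framework}

A run is a deterministic function of $c(0)$, $W$, $\tau$, and $(E_k)$, since
$c(t)=c(0)+hW(t)$. Let $\Pr$ be the actual law, under which
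$c(\tau)\sim N(0,\sigma^2I)$ is independent of $(W,\tau,(E_k))$. Let $\Pr_0$
be the \emph{forward law}, under which $c(0)$ has this property instead, and
let $\E_0$ be its expectation.

For the analysis we remove the limit $N_{\max}$ and let $N$ be the first
index with $t_N=\tau$. Let $\cF^k$ be generated by the times $t_l$, the
instances $c(t_l)$, and the events $\{N=l\}$ for $l\le\min\{k,N\}$. Note that
$\varepsilon^2\le\theta_k\le3/4$.

\begin{lem}[Law of one step]\label{lem:step}
Under $\Pr_0$, conditionally on $\cF^k$ and on the event $\{k<N\}$, the event
$\{N=k+1\}$ has probability $\theta_k$ and is independent of
$W(t_{k+1})-W(t_k)$. The component $Z$ of this increment along any
$\cF^k$-measurable unit vector is symmetric, has second moment $2\theta_k$,
and satisfies $|Z|\ge\sqrt{\theta_k}$ with probability $1/e$.
\end{lem}

\begin{proof}
By lack of memory, $\tau-t_k$ is exponential with rate $1/2$. The competing
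waiting time in Step \textbf{W2} has rate $(1-\theta_k)/(2\theta_k)$. These
two times and the future increments of $W$ are independent. The minimum of
the two times has rate $1/(2\theta_k)$. It equals $\tau-t_k$ with probability
$\theta_k$, independently of its value. Hence $Z$ has characteristic function
$\xi\mapsto(1+\theta_k\xi^2)^{-1}$, which is that of the Laplace law with
scale $\sqrt{\theta_k}$.
\end{proof}

\subsubsection{Expected Decrease of a Reservoir Potential}

For $m\in[0,\infty]$, define
\[
\psi(m):=\frac1{2\Lambda}\int_0^{\min\{m,2\}}
\ln\frac{2+\varepsilon}{t+\varepsilon}\,dt.
\]
The integrand decreases from $\Lambda$ to $0$ and is at least $1/2$ on
$[0,1]$. Therefore
\begin{equation}\label{eq:psi}
\frac{\min\{m,1\}}{4\Lambda}\le\psi(m)\le\min\Big\{\frac m2,1\Big\}.
\end{equation}
The function $\chi(\omega):=|\omega|/2-\psi(|\omega|)$ is convex and
continuously differentiable on $\R$, and
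\begin{equation}\label{eq:chi}
\chi''(\omega)=\frac1{2\Lambda(|\omega|+\varepsilon)}
\qquad\text{for }|\omega|<2.
\end{equation}
Define
\[
\Phi(\cR;c):=\min_{x\in\cR}F(x;c)+\eta h\,\psi(m(\cR;c)),
\qquad
V_k:=\Phi(\cR^k;c(t_k))+\eta h\,\one_{\{k<N\}},
\]
with $V_k:=V_N$ for $k>N$. Let $I_k$ be the indicator that $y\ne x$ in
iteration $k$. Let $a_k':=\min\{1,m(\cR^k;c(t_{k+1}))\}$ be the truncated
margin just before that probe.

\begin{lem}[Expected decrease]\label{lem:pot}
On the event $\{k<N\}$,
\[
\E_0[V_k-V_{k+1}\mid\cF^k]\ge\frac{\eta h}{8e\Lambda}\,
\E_0[\varepsilon+a_k'I_k\mid\cF^k].
\]
\end{lem}

\begin{proof}
All expectations are conditional on $\cF^k$. We split the change of $V$ into
three parts.

\textbf{(i) Motion of the instance.}
If $\cR^k$ is a singleton, then $\Phi(\cR^k;\cdot)$ is affine and its
expected change is zero. Otherwise write $\cR^k=\{x_1,x_2\}$ and
$\nu:=\|\phi(x_1)-\phi(x_2)\|\ge\eta$. With
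$\omega:=(F(x_1;c)-F(x_2;c))/(h\nu)$,
\[
\Phi(\cR^k;c)=\frac{F(x_1;c)+F(x_2;c)}2-\frac{h(\nu-\eta)}2|\omega|
-\eta h\,\chi(\omega).
\]
When $c$ moves from $c(t_k)$ to $c(t_{k+1})$, the number $\omega$ becomes
$\omega+Z$, with $Z$ as in Lemma~\ref{lem:step}. The first term has zero
expected change, and the second is concave in $\omega$. Thus the expected
decrease is at least $\eta h\,\E_0[Q(Z)]$, where
\[
Q(Z):=\chi(\omega+Z)-\chi(\omega)-\chi'(\omega)Z\ge0.
\]

Suppose that $a_k<1$, so that $|\omega|=a_k$. Since
$\sqrt{\theta_k}\le\min\{1,a_k+\varepsilon\}$, formula \eqref{eq:chi} gives
$\chi''\ge1/(4\Lambda(a_k+\varepsilon))$ within distance $\sqrt{\theta_k}$ of
$\omega$. By convexity of $Q$, whenever $|Z|\ge\sqrt{\theta_k}$ we have
\[
Q(Z)\ge\frac{\theta_k}{8\Lambda(a_k+\varepsilon)}
=\frac\varepsilon{8\Lambda}.
\]
In this case the expected decrease is at least
$\eta h\varepsilon/(8e\Lambda)$.

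\textbf{(ii) Arrival at the end of the path.}
The indicator term of $V_k$ decreases by $\eta h\theta_k\ge0$ in expectation.
If $a_k=1$, this is at least $\eta h\varepsilon$. Hence parts (i) and (ii)
together always contribute at least $\eta h\varepsilon/(8e\Lambda)$.

\textbf{(iii) Reservoir update.}
If $I_k=0$, nothing changes. If $I_k=1$, write $c':=c(t_{k+1})$ and let $m$
be the margin of $\cR^{k+1}=\{x,y\}$ at $c'$. By \eqref{eq:probe} and
\eqref{eq:psi},
\[
\Phi(\cR^{k+1};c')\le F(x;c')-\eta hm+\eta h\psi(m)
\le F(x;c')\le\Phi(\cR^k;c')-\frac{\eta h\,a_k'}{4\Lambda}.
\]
Adding the three parts proves the claim.
\end{proof}

\subsubsection{Probability of Reaching a Stable Point}

Lemma~\ref{lem:pot} controls both the number of iterations and the chance
that the final probe finds an improvement.

\begin{thm}[Stable points for an arbitrary probe]\label{thm:walk}
Let $F$ satisfy \eqref{eq:F}, let $\Pi$ be a probe, and let
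$c\sim N(0,\sigma^2I_d)$. With probability at least $1-\delta$ over $c$ and
its own random choices, Algorithm~\ref{alg:walk} returns a point that is
stable at $c$. It makes at most
\[
N_{\max}=O\Big(\frac{M^2}\delta\log^3\frac M\delta\Big)
\]
calls to $\Pi$, where $M$ is given by \eqref{eq:par}.
\end{thm}

\begin{proof}
From $\Lambda\le\sqrt{2/\varepsilon}$ and \eqref{eq:eps} we get
$1/\varepsilon=O(M^2/\delta^2)$. Hence $\Lambda=O(\log(M/\delta))$. Since
$2\Lambda M/\varepsilon=64\Lambda^2M^2/\delta$, the bound on $N_{\max}$
follows.

\textbf{(i) Comparison of the two laws.}
Let
\[
\cG:=\Big\{\|c(\tau)\|\le\sigma\Gamma,\ \
\max_{t\le\tau}\|W(t)\|\le\Gamma\Big\},
\qquad b:=\ln\frac{8d}\delta\ge2.
\]
A standard normal variable exceeds $b$ with probability at most
$e^{-b^2/2}\le e^{-b}$. A scalar Brownian motion reaches $b$ before time
$\tau$ with probability $e^{-b}$, by the Laplace transform of its hitting
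time. A union bound over coordinates and signs gives
$\Pr(\cG^c)\le4de^{-b}=\delta/2$.

Conditionally on $(W,\tau,(E_k))$, both laws of $c(0)$ are Gaussian, and
\[
\frac{d\Pr}{d\Pr_0}
=\exp\frac{\|c(0)\|^2-\|c(\tau)\|^2}{2\sigma^2}.
\]
On $\cG$ we have $\|c(0)-c(\tau)\|\le\sigma/(2\Gamma)$, so this density is at
most $\exp(1/2+1/(8\Gamma^2))<2$. Consequently every event $\mathcal B$
satisfies
\begin{equation}\label{eq:change}
\Pr(\mathcal B)\le\delta/2+2\,{\Pr}_0(\mathcal B\cap\cG).
\end{equation}
On $\cG$ we also have $\|c(t)\|\le2\sigma\Gamma$ for all $t\le\tau$.

\textbf{(ii) Total decrease.}
Let $\cG_k:=\{k<N,\ \|c(t_k)\|\le2\sigma\Gamma\}\in\cF^k$. Under $\Pr_0$, on
this event, $W(\tau)-W(t_k)$ has conditional second moment $2d$. By
\eqref{eq:F}, \eqref{eq:psi}, and $\eta\le2D$,
\[
V_k-\E_0[V_N\mid\cF^k]
\le2U+4D\sigma\Gamma+Dh\big(4+\sqrt{2d}\big)
\le5\Gamma(U+D\sigma).
\]
The index $N$ is finite almost surely, because $\theta_l\ge\varepsilon^2$.
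Moreover, every $|V_l|$ is bounded by the integrable variable
$U+D\max_{t\le\tau}\|c(t)\|+2\eta h$. We may therefore sum
Lemma~\ref{lem:pot} over $l\ge k$ and pass to the limit. Since $80e<220$,
\begin{equation}\label{eq:budget}
\E_0\Big[\sum_{l=k}^{N-1}(\varepsilon+a_l'I_l)\ \Big|\ \cF^k\Big]
\le\Lambda M\qquad\text{on }\cG_k.
\end{equation}

\textbf{(iii) The iteration limit.}
Put $K:=\lceil2\Lambda M/\varepsilon\rceil$. By \eqref{eq:budget} and
Markov's inequality, $\Pr_0(N>k+K\mid\cF^k)\le1/2$ on $\cG_k$. Applying this
for $k=0,K,2K,\dots$ gives
\[
{\Pr}_0(\{N>N_{\max}\}\cap\cG)\le\delta/8.
\]

\textbf{(iv) The last probe.}
We have $a_k\le a_k'+|Z|$, with $Z$ as in the proof of Lemma~\ref{lem:pot}.
For a singleton, $a_k=a_k'$ and any direction may be used to define $Z$.
Since $2|Z|\le(a_k+\varepsilon)+Z^2/(a_k+\varepsilon)$,
\[
a_k+\varepsilon\le2a_k'+2\varepsilon+\frac{Z^2}{a_k+\varepsilon}.
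\]
The last term has conditional mean $2\varepsilon$. Hence, on $\{k<N\}$,
\[
\E_0[\theta_kI_k\mid\cF^k]
\le4\varepsilon\,\E_0[\varepsilon+a_k'I_k\mid\cF^k].
\]
Given $\cF^k$, the indicator $I_k$ is a function of the Brownian increment.
By Lemma~\ref{lem:step} it is conditionally independent of $\{N=k+1\}$. Using
\eqref{eq:budget} with $k=0$, we find that on $\cG_0$
\[
{\Pr}_0(I_{N-1}=1\mid\cF^0)
=\E_0\Big[\sum_{k=0}^{N-1}\theta_kI_k\ \Big|\ \cF^0\Big]
\le4\varepsilon\Lambda M=\frac\delta8.
\]

The algorithm fails only if $N>N_{\max}$ or $I_{N-1}=1$. Since
$\cG\subseteq\cG_0$, inequality \eqref{eq:change} bounds the probability of
failure by $\delta/2+2(\delta/8+\delta/8)=\delta$.
\end{proof}

\begin{cor}[Repeated walks]\label{cor:rounds}
Let $H\ge1$ be an integer. Run Algorithm~\ref{alg:walk} on the same instance
with $\delta=2^{-1},\dots,2^{-H}$, stopping at the first success. All rounds
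fail with probability at most $2^{-H}$. The expected number of calls to $\Pi$
is bounded by a universal polynomial in $H$, $d$, and $(U/\sigma+D)/\eta$.
\end{cor}

\begin{proof}
Imagine that all $H$ runs are carried out. Run $\ell$ fails with
unconditional probability at most $2^{-\ell}$. This gives the first claim and
shows that round $\ell$ is needed with probability at most $2^{1-\ell}$. Let
$M_H$ be the value of $M$ for $\delta=2^{-H}$. Round $\ell$ never makes more
than $O(2^\ell M_H^2(H+\log M_H)^3)$ calls. The expected total is thus
$O(HM_H^2(H+\log M_H)^3)$, where
$M_H=O(d^{3/2}(H+\log d)^3(U/\sigma+D)/\eta)$.
\end{proof}

\subsection{Complexity Over Sparse Symmetric Sets}

\subsubsection{Problem Setting and Basic Assumptions}

One parameter $P$ collects the sizes of the data. The algorithm may use $P$,
$L$, and $\sigma$.

\begin{ass}\label{ass:size}
One of the regimes (I) and (II) holds, and $P\ge\max\{n,d\}$. The set
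$\Omega$ is nonempty and lies in the ball of radius $P$ about the origin. The
gradient $\nabla f$ is $L$-Lipschitz on $\R^n$, with $1\le L\le P$. The
numbers $\|\nabla f(0)\|$, $\|A\|$, $\sigma$, $1/\sigma$ and, in regime (II),
$1/\rho$ are at most $P$. Finally, $\|Ax\|\ge\|x\|/P$ whenever
$\|x\|_0\le2s$.
\end{ass}

\begin{ass}\label{ass:solver}
Restricted subproblems are solved exactly. The returned minimizer is a
measurable function of the subproblem, that is, of $T$ and $A_T^\top c$. Here
$A_T$ consists of the columns of $A$ indexed by $T$.
\end{ass}

We choose
\begin{equation}\label{eq:tol}
\beta:=\frac\sigma{32Ln^2},\quad\alpha:=\frac{\beta^2}{6P\sqrt s}
\quad\text{in (I)},\qquad
\alpha:=\frac1{8P^9}\quad\text{in (II)}.
\end{equation}
In regime (I), $\alpha\le\beta/6$. Adding a constant to $f$ does not affect
the algorithm, so we take $f(0)=0$. The sparse probe then satisfies
\eqref{eq:F} and \eqref{eq:probe} with
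\begin{equation}\label{eq:inst}
\mathcal X=\Omega,\quad u=f,\quad\phi(x)=Ax,\quad
U=P^3,\quad D=P^2,\quad\eta=\alpha/P.
\end{equation}
These are the values used in Step \textbf{S1}.

\subsubsection{Structural Properties of Stable Points}

We keep the notation of Subsection~\ref{sec:alg} and put $r:=v-x^+$. Then
$r_j=v_j$ and $\pp(v_j)\le\lambda$ for $j\notin T$. The next lemma holds for
every $c$ and does not use convexity of $f$.

\begin{lem}[Regular and degenerate stable points]\label{lem:stable}
Let $x$ be stable at $c$. Then $\|x^+-x\|\le\alpha$, $\|z-x\|\le\alpha$, and
\begin{equation}\label{eq:res}
\|\nabla f_c(x^+)/L+r\|\le2\alpha.
\end{equation}
\begin{enumerate}
\item[(a)] If $x$ is regular, then $\supp(z)=T$ and $f_c(z)\le f_c(\hat z)$.
\item[(b)] If $x$ is degenerate, then $\pp(r_i)\ge\lambda-2\alpha$ for all
$i\in T$, and every $y\in\Omega$ satisfies
\begin{equation}\label{eq:fw}
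\frac1L\ip{\nabla f_c(x^+)}{y-x^+}
\ge\sum_{j\notin T}|y_j|\big(\lambda-\pp(v_j)\big)-6\alpha P\sqrt s.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The point $x^+$ is nearest to $v$ in $\Omega$, so the descent lemma gives
\[
f_c(z)\le f_c(x^+)\le f_c(x)+\frac L2\big(\|x^+-v\|^2-\|x-v\|^2\big)
\le f_c(x).
\]
Stability now yields the two distance bounds. Inequality \eqref{eq:res}
follows from
\[
\nabla f_c(x^+)/L+r=\big(\nabla f(x^+)-\nabla f(x)\big)/L+x-x^+.
\]

\textbf{(a)} A point of $\Omega$ within distance $\alpha$ of $x$ is within
$2\alpha$ of $x^+$. It is therefore nonzero throughout $T$, and its support
equals $T$. This applies to $z$. If $f_c(\hat z)<f_c(z)$, then by stability it
also applies to $\hat z$, contradicting the optimality of $z$ on $\Omega_T$.

\textbf{(b)} The projection satisfies
\begin{equation}\label{eq:vi}
\ip r{y'-x^+}\le0\qquad\text{for all }y'\in\Omega_T.
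\end{equation}
If $i\in T$ and $|x_i^+|\le2\alpha$, then
$\pp(r_i)\ge\pp(v_i)-2\alpha\ge\lambda-2\alpha$. By degeneracy there is such
an index $q$. Now let $i\in T$ have $|x_i^+|>2\alpha$. Apply \eqref{eq:vi} to
the point obtained from $x^+$ by placing $|x_q^+|$ at $i$ and $|x_i^+|$ at $q$
along $r$. This gives
\[
\big(\pp(r_i)-\pp(r_q)\big)\big(|x_i^+|-|x_q^+|\big)\ge0,
\]
so $\pp(r_i)\ge\pp(r_q)\ge\lambda-2\alpha$.

For $y\in\Omega$, take $y'$ from Lemma~\ref{lem:transfer}. By \eqref{eq:vi}
and $\|y\|_1\le P\sqrt s$,
\[
-\ip r{y-x^+}\ge\ip r{y'-y}
\ge\sum_{j\notin T}|y_j|\big(\lambda-\pp(v_j)\big)-2\alpha P\sqrt s.
\]
Together with \eqref{eq:res} and $\|y-x^+\|\le2P$, this proves \eqref{eq:fw}.
\end{proof}

The set $J$ is selected by an algorithm that has seen $c$. To bound its size,
we relate it to a property of $c$ alone.

\begin{prop}[Degenerate points in regime (I)]\label{prop:I}
In regime (I), Step \textbf{S2b} outputs a global minimizer. The expected
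number of subproblems solved in this step is at most $1+2n^2$.
\end{prop}

\begin{proof}
\textbf{(i) Points no worse than $x^+$.}
A convex function with $L$-Lipschitz gradient satisfies
\[
f_c(y)\ge f_c(x^+)+\ip{\nabla f_c(x^+)}{y-x^+}
+\frac{\|\nabla f(y)-\nabla f(x^+)\|^2}{2L};
\]
see \cite[Theorem~2.1.5]{Nes}. Let $y\in\Omega$ with $f_c(y)\le f_c(x^+)$.
Then \eqref{eq:fw} and \eqref{eq:tol} give
\begin{equation}\label{eq:near}
\sum_{j\notin T}|y_j|\big(\lambda-\pp(v_j)\big)
+\frac{\|\nabla f(y)-\nabla f(x^+)\|^2}{2L^2}\le\beta^2,
\end{equation}
and all terms on the left are nonnegative. Define
$\gamma_i(y):=\pp(-\nabla_if_c(y))/L$. By \eqref{eq:res} and \eqref{eq:near},
\begin{equation}\label{eq:score}
|\gamma_i(y)-\pp(r_i)|\le\sqrt2\,\beta+2\alpha\le2\beta
\qquad\text{for all }i\in[n].
\end{equation}

\textbf{(ii) Correctness of the screening.}
Let $y$ be a global minimizer, and suppose that $t:=|y_j|>0$ for some
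$j\notin T\cup J$. Then $\lambda-\pp(v_j)>6\beta$, so $t<\beta$ by
\eqref{eq:near}. Since $\|y\|_0\le s$, there is $i\in T$ with $y_i=0$.
Lemma~\ref{lem:stable}(b) and \eqref{eq:score} give
$\gamma_i(y)\ge\lambda-3\beta$ and $\gamma_j(y)<\lambda-4\beta$. Delete $y_j$
and place $t$ at $i$ along $-\nabla f_c(y)$. The new point is feasible, and by
the descent lemma the objective changes by at most
\[
-Lt\big(\gamma_i(y)-\gamma_j(y)\big)+Lt^2<0.
\]
This is impossible. Hence every global minimizer is supported in $T\cup J$.

\textbf{(iii) Expected work.}
For each nonempty $K\subseteq[n]$ with $|K|\le n-s$, let $y^K$ minimize $f_c$
on the nonempty compact set $\{y\in\Omega:y_K=0\}$. This problem does not
involve the components $c_j$ with $j\in K$, so we can choose $y^K$ as a
measurable function of the other components. Call $K$ \emph{tied} if the
numbers $\gamma_j(y^K)$, $j\in K$, differ by at most $10\beta$.

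Fix $K$ and $j_0\in K$. Condition on $c_{j_0}$ and on the components outside
$K$. Since $L\gamma_j(y^K)=\pp(-\nabla_jf(y^K)-c_j)$, the set $K$ can be tied
only if each remaining $c_j$ lies in a fixed union of at most two intervals
of length $20L\beta$. By independence,
\[
\Pr(K\text{ is tied})
\le\Big(\frac{40L\beta}{\sigma\sqrt{2\pi}}\Big)^{|K|-1}
\le(2n^2)^{1-|K|}.
\]

Suppose that Step \textbf{S2b} is reached with $J\ne\emptyset$. Then
$x_J^+=0$, so $f_c(y^J)\le f_c(x^+)$. By \eqref{eq:score} and \eqref{eq:J}, all
$\gamma_j(y^J)$ with $j\in J$ lie in $[\lambda-8\beta,\lambda+2\beta]$. Thus
$J$ is tied. The step is executed at most once and solves
\[
\binom{s+|J|}{s}\le n^{|J|}\le1+\sum_{K\text{ tied}}n^{|K|}
\]
subproblems. The expectation of the right-hand side is at most
$1+\sum_{k\ge1}n^{2k}(2n^2)^{1-k}=1+2n^2$.
\end{proof}

In regime (II), degenerate points are rare enough to permit full enumeration.

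\begin{prop}[Degenerate points in regime (II)]\label{prop:II}
In regime (II), the probability that a degenerate stable point exists at $c$
is at most $2\binom ns^{-1}$.
\end{prop}

\begin{proof}
By Gaussian concentration, $\|c\|\le\sigma(\sqrt d+\sqrt{2n})\le3P^2$ outside
an event of probability $e^{-n}$. Assume this bound, and let $x$ be a
degenerate stable point, with $q\in T$ and $|x_q^+|\le2\alpha$. Then
\[
L\|r\|\le L\|v-x\|=\|\nabla f_c(x)\|\le4P^3.
\]

\textbf{(i) All inactive derivatives are small.}
The vector $r_T$ is normal at $x_T^+$ to the $\ell_p$-ball of $\R^T$. If
$p=\infty$, then $r_q=0$ because $2\alpha<\rho$. If $p<\infty$ and $r_T\ne0$,
then $\|x^+\|_p=\rho$, so $\|x^+\|_\infty\ge1/(P\sqrt s)$. In that case
$|r_i|$ is proportional to $|x_i^+|^{p-1}$ on $T$, and $p\ge2$ gives
$|r_q|\le\|r\|\,|x_q^+|/\|x^+\|_\infty$. In all cases
$L|r_q|\le8P^5\alpha$.

For $j\notin T$ we have $|v_j|\le|v_q|\le|r_q|+2\alpha$ and
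$|x_j|\le\alpha$. Since $\nabla f_c(x)=L(x-v)$ and $\|z-x\|\le\alpha$,
\begin{equation}\label{eq:small}
|\nabla_jf_c(z)|\le8P^5\alpha+4L\alpha\le9P^5\alpha
\qquad\text{for all }j\notin T.
\end{equation}

\textbf{(ii) Union bound.}
Fix $T$ and a set $K$ of $k:=\min\{s,n-s\}$ indices outside $T$. Condition on
$A_T^\top c$, which determines $z$ by Assumption~\ref{ass:solver}. Let $Q_T$
be the orthogonal projector onto the range of $A_T$. The vector $A_K^\top c$
is conditionally Gaussian with covariance
\[
\sigma^2A_K^\top(I-Q_T)A_K\succeq P^{-4}I,
\]
where we used $|T\cup K|\le2s$ and Assumption~\ref{ass:size}. Condition
\eqref{eq:small} confines this vector to a fixed cube of side $18P^5\alpha$.
This has probability at most $(8P^7\alpha)^k\le n^{-2k}$. Summing over the
$\binom ns\le n^k$ sets $T$ gives the bound
$n^{-k}+e^{-n}\le2\binom ns^{-1}$.
\end{proof}

\subsubsection{Global Complexity}

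\begin{thm}[Polynomial smoothed complexity of \BRS]\label{thm:main}
Let Assumptions~\ref{ass:size} and~\ref{ass:solver} hold, and let $\cH$ be any
improvement rule. For every $c$, \BRS\ terminates and outputs either a global
minimizer of \eqref{eq:prob} or a point $z$ with $\|z\|_0=s$ that minimizes
$f_c$ on $\Omega_{\supp(z)}$ and satisfies
\[
f_c(z)\le f_c(\cH(z;c)).
\]
If $c\sim N(0,\sigma^2I_d)$, then the expected number of function and
gradient evaluations, projections, restricted subproblems, and calls to $\cH$
is at most $P^{O(1)}$. The exponent is an absolute constant.
\end{thm}

\begin{proof}
Lemma~\ref{lem:stable}(a) describes the output of Step \textbf{S2a}. Step
\textbf{S2b} outputs a global minimizer, by Proposition~\ref{prop:I} in regime
(I) and by full enumeration in regime (II). So does Step \textbf{S3}.

By \eqref{eq:tol} and \eqref{eq:inst}, the ratio $(U/\sigma+D)/\eta$ is
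polynomial in $P$. Corollary~\ref{cor:rounds} with $H=n$ therefore bounds the
expected number of probes by $P^{O(1)}$. Each probe, together with the
corresponding reservoir update, uses a constant number of the listed
operations. Step \textbf{S2b} adds at most $1+2n^2$ subproblems in
expectation, by Propositions~\ref{prop:I} and~\ref{prop:II}. Step \textbf{S3}
adds at most $2^{-n}\binom ns\le1$.
\end{proof}

\begin{cor}[Exact ZCW and swap-optimal points]\label{cor:zcw}
Under the same assumptions, an exact ZCW point of \eqref{eq:prob} can be
computed with $P^{O(1)}$ restricted subproblems in expectation. An exact
$w$-swap optimal point can be computed with $n^{2w}P^{O(1)}$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to the two rules of Subsection~\ref{sec:zcw}.
\end{proof}

\begin{rem}[Role of the noise]
The swap problem in Corollary~\ref{cor:zcw} is hard without noise, already
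in regime (I). Take a graph with positive integer weights $w_{ij}$ of total
$w_\Sigma$, let $C=[0,1]^n$ and $s=n/2$, and put
\[
f(x)=\frac1{w_\Sigma}\sum_{\{i,j\}}w_{ij}(x_i-x_j)^2-3\sum_ix_i.
\]
All partial derivatives are negative on $C$, so each restricted minimizer is
an indicator vector. The $1$-swap optimal points are then the locally minimal
bisections, which are PLS-complete to find \cite{SY}.
\end{rem}

\subsection{Consequences for Regression and Local Search}

In the following two applications the subproblems are elementary, so the
bounds become bounds on arithmetic operations.

\begin{cor}[Best subset selection]\label{cor:ls}
Let $b=\bar b+\sigma\zeta$ with $\zeta\sim N(0,I_d)$. Suppose that $n$, $d$,
$\|A\|$, $\|\bar b\|$, $\sigma$, and $1/\sigma$ are at most $P$, and that
$\|Ax\|\ge\|x\|/P$ whenever $\|x\|_0\le2s$. Then an exact $w$-swap optimal
point of
\[
\min\{\tfrac12\|Ax-b\|^2:\|x\|_0\le s\}
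\]
can be computed with $n^{2w}P^{O(1)}$ arithmetic operations in expectation.
\end{cor}

\begin{proof}
If $\|b\|>4P^2$, which has probability at most $e^{-n}$, enumerate all
supports. Otherwise all restricted least-squares solutions lie in the
Euclidean ball $C$ of radius $4P^3$, so adding this constraint changes none of
them. Up to a constant, the objective is $f_c$ with
$f(x)=\frac12\|Ax-\bar b\|^2$ and $c=-\sigma\zeta$. This is regime (II), with
$4P^3$ in place of $P$.

Let the probe return $x$ on every auxiliary instance whose response has norm
above $4P^2$. It remains a probe and is unchanged on the given instance, so
the proof of Theorem~\ref{thm:main} applies. Every subproblem that is solved
is now an ordinary least-squares problem.
\end{proof}

\begin{cor}[Local search with a linear objective]\label{cor:pls}
Let $B\ge1$ be an integer, $\phi:\mathcal X\to\{0,\dots,B\}^d$, and
$\bar c\in[-1,1]^d$. Suppose that an initial solution is given, together with
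a pivot rule for the cost $\ip{c'}{\phi(x)}$. For any $c'\in\R^d$, the rule
returns a solution of strictly smaller cost or declares the current one
locally optimal. Then a local optimum for the weights $\bar c+c$, where
$c\sim N(0,\sigma^2I_d)$, can be found with an expected number of pivot calls
polynomial in $d$, $B$, and $1/\sigma$. The algorithm does not need to know
$\bar c$.
\end{cor}

\begin{proof}
A strict improvement changes the integer vector $\phi(x)$. Hence the pivot
rule is a probe with $\eta=1$, $u(x)=\ip{\bar c}{\phi(x)}$, $U=dB$, and
$D=B\sqrt d$. Apply Corollary~\ref{cor:rounds} with
$H=\lceil d\log_2(B+1)\rceil$. If all rounds fail, run plain local search.
It cannot repeat a value of $\phi$, so it makes at most $2^H$ calls. It is
needed with probability at most $2^{-H}$.
\end{proof}

Corollary~\ref{cor:pls} covers Max-Cut on arbitrary graphs and weighted
Max-SAT with any fixed number of simultaneous flips. The neighborhood may
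depend on the weights, so the Kernighan--Lin and Lin--Kernighan neighborhoods
are included. It also gives exact pure Nash equilibria of congestion games
with explicitly listed strategies and perturbed latency tables. There $\phi$
records, for each resource and each $k$, whether the load is at least $k$,
and the cost is Rosenthal's potential \cite{Ros}.

\section{Summary and Conclusion}

We showed that exact ZCW stationarity has polynomial smoothed complexity for
convex objectives on all compact symmetric sets of Beck and Hallak, and for
general smooth objectives on $\ell_p$-balls with $p\ge2$. The same is true
for the fixed points of any improvement rule, with the work counted in calls
to that rule. Storing two competing points while the instance moves randomly
converts an arbitrarily small improvement into a definite expected gain.
Symmetry handles the case in which the two points nearly coincide.

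The polynomials obtained here have high degree, and we make no claim about
practical running times. Two theoretical questions remain. For nonconvex
objectives on general symmetric sets, Lemma~\ref{lem:stable} still yields
either an exact fixed point or the approximate first-order condition
\eqref{eq:fw} on all of $\Omega$, but we do not know how to finish exactly in
the second case. It is also open whether Gaussian noise can be replaced by
arbitrary unknown bounded densities.

\end{document}
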